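\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Optimal Rates for Inference on Latent Interactions in Over-Fitted Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor analysis for interactions (FIN) regresses a health outcome on a quadratic function of latent factors. The number of factors $k$ is set to an upper bound, a practice supported by posterior consistency. We determine what this costs when the target is the latent interaction matrix, up to rotation. Let the dimensions be fixed and the parameters bounded, and suppose that at least $k-m$ factors are well measured by the exposures, in the sense of a row-deletion condition. For $m\ge2$ the minimax rate is exactly $n^{-1/(4m+4)}$, and the FIN posterior attains it up to a logarithmic factor. Shrinkage of the loadings does not restore a fast rate even when the redundant factors are truly absent. Consider a fixed truth with at least two redundant factors, loadings in general position and at least $36k^2/\min(a,1)$ exposures, where $a$ is the Dirichlet-Laplace parameter. Posterior draws then have error $n^{-1/8+o(1)}$, no larger and no smaller. In contrast, the induced regression coefficients of the exposures keep the parametric rate up to a logarithmic factor.
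\end{abstract}

\section{Introduction}

Chemical exposures tend to occur in correlated groups, which makes their interactions hard to estimate. \citet{FD} addressed this with Factor analysis for INteractions (FIN). The exposures follow a Gaussian factor model, and the outcome is quadratic in the factors, with coefficient matrix $\Omega$. The eigenvalues of $\Omega$ do not depend on the rotation of the factors. They give the number, sign and strength of the nonlinear latent effects.

The number of factors is rarely known, so FIN uses an upper bound $k$ and a shrinkage prior on the loadings. Proposition 3 of \citet{FD} gives weak posterior consistency whenever $k$ is at least the true number. \citet{TS} recently proved consistency for the sampling distribution and the induced regression under priors that also shrink $\Omega$. Neither result gives a rate. We ask how far consistency can be strengthened for $\Omega$ itself.

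For finite mixtures the corresponding question has a precise answer. With $m$ redundant components, the pointwise rate is $n^{-1/4}$ \citep{Chen}, while the local minimax rate is $n^{-1/(4m+2)}$ \citep{HK,WY}. Suitable priors empty the redundant components \citep{RM}, and this result is part of the motivation for over-fitting in FIN. For linear factor models, \citet{Drton} computed the effect of redundant factors on the marginal likelihood under smooth priors.

Less is known for quadratic functions of latent Gaussian variables. The closest work is \citet{CLLZ}, who study homogeneous quadratic maps under a rotation-invariant loss like ours. They give an efficient algorithm for smoothed instances with many outputs, and show that one output can require exponentially many samples in the worst case. \citet{Assaad} obtains H\"older stability for general polynomials from moments of correlated replicates, which are not observed in FIN. To our knowledge, neither the optimal exponent nor a lower bound for the posterior has been obtained.

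Our first contribution is the exact minimax rate, for fixed dimensions and bounded parameters. If all but $m\ge2$ of the factors are well measured by the exposures, the rate for $\Omega$ is $n^{-1/(4m+4)}$. The key step is a sharp moment theorem. The first $2m+2$ moments of a noisy quadratic polynomial in $m\ge2$ Gaussian variables determine its eigenvalues, but the first $2m+1$ do not, although the law has only $2m+1$ parameters. Our second contribution is the exact posterior exponent, $1/8$, at a fixed truth with at least two redundant factors. This result needs loadings in general position and many exposures relative to $k$.

\textit{Section 2} gives the model and the moment theorem, and \textit{Section 3} gives the rates. \textit{Section 4} works out an explicit example and \textit{Section 5} discusses the scope of the results. All proofs are in the \textit{Appendix}.

\section{Model}

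\subsection{Model and Properties}

We observe $n$ independent copies of $(X,y)\in\mathbb R^p\times\mathbb R$, where
\begin{equation}\label{model}
y=\eta^T\omega+\eta^T\Omega\eta+\epsilon_y,\qquad X=\Lambda\eta+\epsilon_X .
\end{equation}
Here $\eta\sim N_k(0,I)$, $\epsilon_y\sim N(0,\sigma^2)$ and $\epsilon_X\sim N_p(0,\Psi)$ are independent, $\Psi=\mathrm{diag}(\psi_1,\dots,\psi_p)$, and $\Omega$ is symmetric. Write $\Theta=(\omega,\Omega,\sigma^2,\Lambda,\Psi)$ and $\Sigma=\Lambda\Lambda^T+\Psi$. The dimensions $p$ and $k\ge2$ are fixed throughout. By Proposition 1 of \citet{FD}, $\E(y\mid X)$ is quadratic, with main effects and interactions
\[
\beta_X=\Sigma^{-1}\Lambda\omega,\qquad \Omega_X=\Sigma^{-1}\Lambda\Omega\Lambda^T\Sigma^{-1}.
\]
Since the factors can be rotated, we use the loss
\[
d(\Omega,\Omega')=\min_{V^TV=I}\|\Omega-V\Omega'V^T\|_F ,
\]
which equals the Euclidean distance between the ordered eigenvalues.

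Let $0\le r\le k$ and $m=k-r$. We say that $\Theta$ \emph{has $r$ factors} if the last $m$ columns of $\Lambda$, entries of $\omega$, and rows and columns of $\Omega$ vanish. We denote the remaining blocks by $\Lambda_*,\omega_*,\Omega_*$.

Fix $B>1$. Let $\T_0$ contain the parameters for which all entries of $\omega,\Omega,\Lambda$ lie in $[-B,B]$ and all noise variances lie in $[1/B,B]$. For $r\ge1$ and $p\ge 2k+r$, let $\T_r\subset\T_0$ be defined by the following condition:
\begin{center}
after deleting any $2k$ rows of $\Lambda$, its $r$th singular value is at least $1/B$.
\end{center}
This row-deletion condition, in the spirit of \citet{AR}, says that at least $r$ factors are well measured. Whenever we use $\T_r$, we take $B$ large enough that it contains a parameter with $r$ factors.

Factors that the exposures do not measure can add to $y$ a term
\[
Q=\xi^TD\xi+b^T\xi,\qquad \xi\sim N_m(0,I),
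\]
with $D$ symmetric. The $j$th cumulant of $Q$ is $2^{j-1}(j-1)!\,c_j(D,b)$, where
\[
c_1(D,b)=\tr D,\qquad c_j(D,b)=\tr D^j+\tfrac j4\,b^TD^{j-2}b\quad(j\ge2).
\]
The value of $c_2$ is confounded with $\sigma^2$. The next result says how many of the other cumulants are needed.

\begin{prop}
\begin{itemize}
\item[(i)] Let $D,D'$ be symmetric $m\times m$ matrices with ordered eigenvalues $\gamma_h,\gamma_h'\in[-1,1]$, and let $b,b'\in\mathbb R^m$. If $|c_j(D,b)-c_j(D',b')|\le\eps$ for $3\le j\le 2m+2$, then
\[
\max_h|\gamma_h-\gamma'_h|\le 8\,\eps^{1/(2m+2)}.
\]
\item[(ii)] For every $m\ge2$ there are $(D,b)$ and $(D',b')$ with $d(D,D')>0$ and $c_j(D,b)=c_j(D',b')$ for $j=1$ and $3\le j\le 2m+1$.
\end{itemize}
\end{prop}

When $b=b'=0$ the cumulants are power sums of the eigenvalues. The difficulty comes from the linear terms. Eliminating them by interpolation would use a double zero at each of the $2m$ eigenvalues, and hence about $4m$ cumulants. We halve this number by exploiting the signs of their contributions. The use of sign-matching polynomials is classical in moment problems \citep{KS}, and related polynomial arguments underlie \citet{WY}.

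\subsection{Priors}

Let $\Pi$ be the prior of \citet{FD}. The free entries of $\omega$ and $\Omega$ are independent Gaussian, and the noise variances are independent inverse-gamma. The rows of $\Lambda$ have independent Dirichlet-Laplace priors with parameter $a>0$. Equivalently, the loadings are independent Laplace variables with independent $\mathrm{Gamma}(a,1/2)$ scales \citep{BPPD}.

Put $\bar a=\min(a,1)$. The density of a loading is proportional to $\int_0^\infty v^{a-2}e^{-|\lambda|/v-v/2}dv$. It is positive, symmetric, decreasing in $|\lambda|$ and finite away from zero, and
\begin{equation}\label{DL}
\Pi(|\lambda_{jh}|\le t)=t^{\bar a+o(1)}\qquad(t\to0).
\end{equation}
We use no other properties of this density, so the results also cover Gaussian loadings, with $\bar a=1$.

\section{Properties of the Over-Fitted Model}

Let $\Delta(\Theta,\Theta')$ be the largest absolute difference between corresponding joint moments of $(X,y)$ of order at most $2k+4$. Define
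\[
s(0)=1,\qquad s(1)=2,\qquad s(m)=2m+2\quad(m\ge2).
\]
We first extend \textit{Proposition 1} to the full model. The well-measured factors do not affect the exponent, even if they interact with the other factors or share eigenvalues with them.

\begin{prop}
There is $C=C(p,k,B)$ such that, for all $\Theta\in\T_r$ and all $\Theta'$ with $\Delta(\Theta,\Theta')\le1$,
\[
d(\Omega,\Omega')\le C\,\Delta(\Theta,\Theta')^{1/s(m)}.
\]
If in addition $\Theta$ has $r$ factors, then $d(\Omega,\Omega')\le C\,\Delta(\Theta,\Theta')^{1/4}$.
\end{prop}

Moments can be estimated at rate $n^{-1/2}$. Our main result is that no procedure improves on the resulting rate for $\Omega$.

\begin{prop}
\begin{itemize}
\item[(i)] Let $\Theta_0$ be any parameter with $r$ factors, where $m=k-r\ge2$. There is $c>0$, depending only on $m$ and $\sigma_0^2$, with the following property. For all large $n$ there are $\Theta_1,\Theta_2$ within $O(n^{-1/(4m+4)})$ of $\Theta_0$, both with $(\Lambda,\Psi)=(\Lambda_0,\Psi_0)$, such that every estimator satisfies
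\[
\max_{i=1,2}P^n_{\Theta_i}\big\{d(\hat\Omega,\Omega_i)\ge c\,n^{-1/(4m+4)}\big\}\ge \tfrac14 .
\]
\item[(ii)] For each of the classes $\T_r$,
\[
\inf_{\hat\Omega}\sup_{\Theta\in\T_r}\E_\Theta\, d(\hat\Omega,\Omega)\asymp
\begin{cases}
n^{-1/2},&m=0,\\ n^{-1/4},&m=1,\\ n^{-1/(4m+4)},&m\ge2,
\end{cases}
\]
with constants depending on $p,k,B$. One estimator attains these rates for all $r$.
\end{itemize}
\end{prop}

The exponents are $1/2,1/4,1/12,1/16,1/20,\dots$ The case $m=1$ is special because $\E y=\tr\Omega$ determines a single redundant eigenvalue. The bound in (i) does not improve with $p$, and it persists if the scores of the $r$ true factors are revealed.

The FIN posterior adapts to these rates. Write $\eps_n=(\log n/n)^{1/2}$, and let $\Pi_n$ be the posterior.

\begin{prop}
There is $M=M(p,k,B)$ such that, uniformly over true parameters $\Theta_0\in\T_r$, the expected posterior probability of
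\[
\big\{d(\Omega,\Omega_0)\le M\eps_n^{1/s(m)},\quad \|\beta_X-\beta_{X,0}\|+\|\Omega_X-\Omega_{X,0}\|_F\le M\eps_n\big\}
\]
tends to one.
\end{prop}

The least favorable parameters in \textit{Proposition 3} change with $n$. One might hope that shrinkage gives a rate close to $n^{-1/2}$ when the truth is fixed and has exactly $r$ factors. The last result shows that it does not.

\begin{prop}
Let the truth $\Theta_0$ be fixed and have $r$ factors, with any $r$ rows of $\Lambda_*$ linearly independent. Suppose that $k\ge r+2$ and $p\ge36k^2/\bar a$. There is $M$ such that, for every $\theta>0$,
\[
\Pi_n\big\{n^{-1/8-\theta}\le d(\Omega,\Omega_0)\le M(\log n/n)^{1/8}\big\}\longrightarrow1
\]
in probability.
\end{prop}

The proof shows that the posterior does shrink the redundant loadings. Those factors then have almost no effect on $X$, and their interactions are restrained only by the cumulants of $y$. The first and third cumulants can cancel between eigenvalues of opposite sign, and the second is absorbed by $\sigma^2$. The fourth allows eigenvalues of order $n^{-1/8}$, and the Gaussian prior on $\Omega$ fills that range.

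\section{An Example with Two Redundant Factors}

Take any FIN model with $r$ factors, and write its outcome as $y=f(\eta_1,\dots,\eta_r)+N(0,\sigma_0^2)$. Add two factors $\xi_1,\xi_2$ with zero loadings, and compare
\begin{align*}
y&=f(\eta_1,\dots,\eta_r)+2\delta\,\xi_1\xi_2+\sqrt{30}\,\delta\,\xi_1+N(0,\sigma_0^2-34\delta^2),\\
y&=f(\eta_1,\dots,\eta_r)+4\delta\,\xi_1\xi_2+N(0,\sigma_0^2-16\delta^2).
\end{align*}
In both models the residual $y-f$ is symmetric, with variance $\sigma_0^2$ and fourth cumulant $1536\,\delta^4$. The two residuals therefore share five moments. By \textit{Lemma 1} in the \textit{Appendix}, the total variation distance between samples of size $n$ is $O(\sqrt n\,\delta^6)$.

The latent interaction is twice as large in the second model, yet telling the models apart takes at least a constant times $\delta^{-12}$ observations. The fourth cumulant distinguishes either of them from the original model with order $\delta^{-8}$ observations. Thus a latent interaction can be detected long before its size can be estimated.

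\section{Discussion}

Over-fitting affects the two sets of interaction coefficients in FIN very differently. Under the assumptions of \textit{Section 3}, the induced coefficients $\beta_X$ and $\Omega_X$ keep a nearly parametric rate. For the latent matrix $\Omega$, each redundant factor beyond the second multiplies the worst-case sample size for accuracy $\delta$ by order $\delta^{-4}$. No prior can change this. Summaries of $\Omega$, such as the number of interacting factors, therefore need more caution than summaries of $\Omega_X$.

Our results are asymptotic, with $p$ and $k$ fixed and the model correctly specified. The threshold on $p$ in \textit{Proposition 5} comes from a rough count and is far above the dimensions of the application in \citet{FD}. Finding the right threshold remains open. That proposition also uses the smoothness of the prior on $\Omega$. Priors with a spike at zero, such as the sparse prior of \citet{TS}, may do better at a fixed truth, although they remain subject to \textit{Proposition 3}.

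\section*{Appendix}

\begin{proof}[Proof of Proposition 1]
Rotate so that $D=\mathrm{diag}(\gamma_h)$, and set $u_h=\gamma_hb_h^2/4$. For a polynomial $g$, define
\[
\mathcal L(g)=\sum_{h=1}^m\Big\{\int_0^{\gamma_h}x^2g(x)\,dx+u_hg(\gamma_h)\Big\}.
\]
Then $\mathcal L(x^j)=c_{j+3}(D,b)/(j+3)$. Define $u_h'$ and $\mathcal L'$ in the same way from $(D',b')$.

\textit{(i)} By continuity, we may assume that the $2m$ eigenvalues are distinct and nonzero. Let $J_h$ be the closed interval with endpoints $\gamma_h,\gamma_h'$, and give it the sign of $\gamma_h-\gamma_h'$. Both sequences are ordered, so intervals of opposite sign are disjoint. Each connected component of $\bigcup_hJ_h$ therefore has a sign. For each $J_h$ not containing zero, \emph{mark} its endpoint nearest to zero.

We construct a polynomial $g$ that vanishes at the marked points and has, weakly, the sign of each component on that component. Consider a component made of $q$ intervals.
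\begin{itemize}
\item If it contains zero, it has at most $q-1$ marked points. Put a double zero at each.
\item Otherwise, one of its $q$ marked points is an endpoint of the component. Put a simple zero there and a double zero at the others.
\end{itemize}
In both cases we use at most $2q-1$ zeros. If there are $\nu$ components, the resulting product has degree at most $2m-\nu$ and does not change sign within any component. Adding at most one zero in each of the $\nu-1$ gaps, and choosing the overall sign, gives the required signs. Thus $\pm g$ is monic, has degree at most $2m-1$, and has all its zeros in $[-1,1]$. Its coefficients have absolute sum at most $2^{2m-1}$.

Now
\[
\mathcal L(g)-\mathcal L'(g)=\sum_h\Big\{\int_{J_h}x^2|g(x)|\,dx+u_hg(\gamma_h)-u_h'g(\gamma_h')\Big\},
\]
and every term is nonnegative. To see this, suppose $\gamma_h'<\gamma_h$, so that $g\ge0$ on $J_h$. Either $\gamma_h>0$, in which case $u_h\ge0$, or $\gamma_h$ is marked. Either $\gamma'_h<0$, in which case $u'_h\le0$, or $\gamma'_h$ is marked. The case $\gamma_h<\gamma_h'$ is symmetric.

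The Korkine--Zolotarev inequality states that a monic polynomial of degree $l$ has $L^1$ norm at least $4(|J|/4)^{l+1}$ on an interval $J$. Apply it to $\pm x^2g$. Since $|J_h|\le2$,
\[
4(|J_h|/4)^{2m+2}\le \mathcal L(g)-\mathcal L'(g)\le 2^{2m-1}\eps ,
\]
which implies the claim.

\textit{(ii)} Work on the open set where $\gamma_1<\dots<\gamma_m$ and $u_h\gamma_h>0$ for all $h$. Each point corresponds to a pair $(D,b)$ with $b_h=2(u_h/\gamma_h)^{1/2}$. Write
\[
\prod_h(x-\gamma_h)^{-2}=\sum_h\Big\{\frac{\alpha_h}{(x-\gamma_h)^2}+\frac{\beta_h}{x-\gamma_h}\Big\},\qquad \alpha_h=\prod_{l\ne h}(\gamma_h-\gamma_l)^{-2}>0.
\]
If $\deg g\le2m-2$, the residues of $g(x)\prod_h(x-\gamma_h)^{-2}$ sum to zero. That is, $\sum_h\{\alpha_hg'(\gamma_h)+\beta_hg(\gamma_h)\}=0$. This sum is the derivative of $\mathcal L(g)$ along solutions of
\[
\dot\gamma_h=\alpha_h/u_h,\qquad \dot u_h=\beta_h-\gamma_h^2\alpha_h/u_h .
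\]
Hence $c_3,\dots,c_{2m+1}$ are constant along each solution, while each $\gamma_h$ is strictly monotone. It remains to find a solution on which $c_1=\sum_h\gamma_h$ takes some value twice.

Start from $\gamma_h=h-1-\theta$ and $u_h=\mu\alpha_h/v_h$, where $0<\theta<1$, $\mu>0$, $v_1=1-m$ and $v_2=\dots=v_m=1$. This point lies in the open set, and there $\dot c_1=\sum_hv_h/\mu=0$. Differentiating again gives
\[
\ddot c_1=\sum_h\Big\{\frac{\dot\alpha_h}{u_h}-\frac{\alpha_h\beta_h}{u_h^2}+\frac{\alpha_h^2\gamma_h^2}{u_h^3}\Big\}
=\mu^{-3}\sum_h\frac{\gamma_h^2v_h^3}{\alpha_h}+O(\mu^{-2}).
\]
The $\alpha_h$ do not depend on $\theta$. The only negative term in the last sum is $O(\theta^2)$, so the sum is positive for small $\theta$. Fix such a $\theta$ and take $\mu$ small. Then $c_1$ has a strict local minimum along the solution, so it takes equal values at two distinct nearby times.
\end{proof}

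\begin{proof}[Proof of Proposition 2]
We have $\Var(y)=\sigma^2+\|\omega\|^2+2\|\Omega\|_F^2$ and $\Var(X)=\Lambda\Lambda^T+\Psi$. Hence $\Delta\le1$ implies that $\Theta'$ is bounded. It therefore suffices to prove the bounds with $\Delta$ replaced by any sufficiently small $\eps>\Delta$. Say that two quantities \emph{agree} if their values under $\Theta$ and $\Theta'$ differ by $O(\eps)$.

Put $R(z)=(I-z\Omega)^{-1}$ and
\[
K_{\Omega,\omega}(z)=-\log\det(I-z\Omega)+\tfrac14z^2\omega^TR(z)\omega=\sum_{j\ge1}c_j(\Omega,\omega)z^j/j .
\]
A Gaussian integral gives, for small $z$,
\[
2\log\E e^{zy/2+x^TX}=K_{\Omega,\omega}(z)+\tfrac14\sigma^2z^2+zx^T\Lambda R(z)\omega+x^T\{\Lambda R(z)\Lambda^T+\Psi\}x .
\]
Cumulants are polynomials in moments. So the following agree for $j\le2m+2$:
\begin{equation}\label{agree}
\Sigma,\qquad \Lambda\Omega^j\Lambda^T\ (j\ge1),\qquad \Lambda\Omega^j\omega\ (j\ge0),\qquad c_j(\Omega,\omega)\ (j\ne2).
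\end{equation}

\textit{Step 1: aligning the measured factors.} If $r=0$, skip Steps 1 and 2 and take $(D,b)=(\Omega,\omega)$. Otherwise, note that the diagonal matrix $\Psi-\Psi'$ is within $O(\eps)$ of a matrix of rank at most $2k$. Its $(2k+1)$th singular value is thus $O(\eps)$. Hence there is a set $\mathcal I$ of $p-2k$ indices on which the $\psi_j$ agree, and $\Lambda_{\mathcal I}\Lambda_{\mathcal I}^T$ agrees as well.

By the row-deletion condition there is a bounded matrix $W$ such that $E=\Lambda_{\mathcal I}^TW$ has $r$ orthonormal columns. The matrix $\tilde E=\Lambda_{\mathcal I}'^TW$ satisfies $\tilde E^T\tilde E=I+O(\eps)$. So $E'=\tilde E(\tilde E^T\tilde E)^{-1/2}=\tilde E+O(\eps)$ also has orthonormal columns. By \eqref{agree}, the series
\[
G(z)=E^TR(z)E,\qquad g(z)=E^TR(z)\omega
\]
agree with their primed versions through order $2m+2$. Rotate each model so that $E$, respectively $E'$, gives the first $r$ coordinates. Write
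\[
\Omega=\begin{pmatrix}A&\Gamma^T\\ \Gamma&D\end{pmatrix},
\]
and let $b$ consist of the last $m$ entries of $\omega$.

\textit{Step 2: removing them.} The Schur complement formulas give
\begin{align*}
G(z)^{-1}&=I-zA-z^2\Gamma^T(I-zD)^{-1}\Gamma,\\
K_{D,b}(z)&=K_{\Omega,\omega}(z)-\log\det G(z)-\tfrac14z^2g(z)^TG(z)^{-1}g(z).
\end{align*}
Since $G(0)=I$, the coefficients of $G^{-1}$ and $\log\det G$ are polynomials in those of $G$. Therefore
\begin{equation}\label{blocks}
A,\qquad \Gamma^TD^j\Gamma\ (0\le j\le 2m),\qquad c_j(D,b)\ (j\le2m+2,\ j\neq2)\qquad\text{agree.}
\end{equation}

\textit{Step 3: aligning the other factors.} For matrices $U,U'$ of equal size, write $|U|=(U^TU)^{1/2}$ and let $\|\cdot\|_*$ be the trace norm. Then
\begin{equation}\label{proc}
\min_{V^TV=I}\|U-VU'\|_F^2\le\big\||U|-|U'|\big\|_F^2\le\|U^TU-U'^TU'\|_* .
\end{equation}
The first inequality holds because the minimum equals $\|U\|_F^2+\|U'\|_F^2-2\||U||U'|\|_*$. The second is the inequality of \citet{PS}.

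For $m=0$ the claim follows from \eqref{blocks}. For $m=1$, the scalar $D=c_1(D,b)$ agrees, and \eqref{proc} gives $\Gamma=\pm\Gamma'+O(\eps^{1/2})$, which proves the claim.

Let $m\ge2$. After rescaling by a constant, \textit{Proposition 1(i)} shows that the ordered eigenvalues of $D$ and $D'$ differ by at most $\delta=C\eps^{1/(2m+2)}\le 1$. Sort all $2m$ eigenvalues and cut the list at gaps longer than $\delta$. Each cluster has diameter at most $2m\delta$ and contains equally many eigenvalues of $D$ and $D'$.

Fix a cluster, with spectral projections $P$ for $D$ and $P'$ for $D'$. There is a smooth function equal to one on this cluster and zero on the others, with $j$th derivative $O(\delta^{-j})$. Let $f$ be its interpolating polynomial at the distinct eigenvalues. By Newton's formula, $f$ has degree at most $2m-1$ and coefficients $O(\delta^{1-2m})$. Since $P=f(D)$ and $P'=f(D')$, \eqref{blocks} gives
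\[
\Gamma^TP\Gamma-\Gamma'^TP'\Gamma'=O(\eps\delta^{1-2m})=O(\delta^3).
\]
By \eqref{proc}, some isometry from the range of $P'$ to that of $P$ carries $P'\Gamma'$ to within $O(\delta)$ of $P\Gamma$. The direct sum $V$ of these isometries satisfies $\Gamma-V\Gamma'=O(\delta)$. On each cluster, $D$ and $D'$ are within $O(\delta)$ of the same scalar, so also $D-VD'V^T=O(\delta)$. Hence $d(\Omega,\Omega')=O(\delta)$.

Finally, suppose that $\Theta$ has $r$ factors and $m\ge1$. Then $\Gamma,D,b$ vanish. By \eqref{blocks}, $\Gamma'^T\Gamma'=O(\eps)$ and $\tr D'^4\le c_4(D',b')=O(\eps)$. This gives $d(\Omega,\Omega')=O(\eps^{1/4})$.
\end{proof}

For positive densities $f,g$ and $q\ge2$, put
\[
\rho_q(f,g)^q=\int\frac{|f-g|^q}{(f+g)^{q-1}} .
\]
The integrand is jointly convex and homogeneous of degree one, hence subadditive, and it is at most $f+g$. Part (ii) below adapts the usual moment-matching bound for Gaussian mixtures \citep{WY} to variables without Gaussian tails.

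\begin{lemma}
\begin{itemize}
\item[(i)] For every event $\mathcal E$, $|P_f^n(\mathcal E)^{1/q}-P_g^n(\mathcal E)^{1/q}|\le C_q\sqrt n\,\rho_q(f,g)$.
\item[(ii)] Let $U,U'$ be random vectors with $L^{qN}$ norms at most $\delta$, whose moments of order less than $N$ differ by at most $\alpha$. Let $Z$ be an independent Gaussian vector whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$. Then the densities $f,g$ of $Z+U$ and $Z+U'$ satisfy $\rho_q(f,g)\lesssim\alpha+\delta^N$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{(i)} Let $f_t=(1-t)f+tg$. The score $(g-f)/f_t$ has mean zero under $f_t$ and $L^q(f_t)$ norm at most $\rho_q\min(t,1-t)^{-1+1/q}$. By the Marcinkiewicz--Zygmund inequality, the score $S_t$ of $n$ observations has norm at most $C_q\sqrt n$ times this. H\"older's inequality gives $|\frac{d}{dt}P^n_{f_t}(\mathcal E)^{1/q}|\le\|S_t\|_q/q$. Integrate over $t\in(0,1)$.

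\textit{(ii)} We may take $Z$ standard, with density $\phi$, and $\delta\le1/2$. Split $f=f_1+f_2$ according to whether $\|U\|\le1$ or $\|U\|>1$, and split $g$ likewise. By Markov's inequality, $f_2$ and $g_2$ have mass at most $\delta^{qN}$. Also
\[
f_1(x)=\phi(x)\,\E\big[e^{x^TU-\|U\|^2/2};\ \|U\|\le1\big]\gtrsim\phi(x)e^{-\|x\|}.
\]
Truncation changes each moment of order less than $N$ by at most $\delta^N$. A Taylor expansion in $U$ therefore gives
\[
|f_1(x)-g_1(x)|\lesssim(\alpha+\delta^N)(1+\|x\|)^Ne^{\|x\|}\phi(x).
\]
Subadditivity now yields $\rho_q^q\lesssim(\alpha+\delta^N)^q+\delta^{qN}$.
\end{proof}

\begin{proof}[Proof of Proposition 3]
\textit{(i)} Take $(D_i,b_i)$, $i=1,2$, from \textit{Proposition 1(ii)}, and let $Q_i=\xi^TD_i\xi+b_i^T\xi$. Define $\Theta_i$ by keeping $\Lambda_0,\Psi_0$ and setting
\[
\Omega_i=\Omega_*\oplus\delta D_i,\qquad \omega_i=(\omega_*,\delta b_i),\qquad \sigma_i^2=\sigma_0^2-\delta^2\Var Q_i .
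\]
The two models differ only in the law of the residual of $y$ given the first $r$ factors. This residual is independent of those factors and of $X$. With $v=\max_i\Var Q_i$, it has the law of $Z+U_i$, where
\[
Z\sim N(0,\sigma_0^2-\delta^2v),\qquad U_i=\delta\{Q_i+(v-\Var Q_i)^{1/2}\xi_0\},
\]
and $\xi_0$ is an independent standard normal. The variables $U_1,U_2$ share $2m+1$ moments. By \textit{Lemma 1} with $q=2$ and $N=2m+2$, the total variation distance between the samples is $O(\sqrt n\,\delta^{2m+2})$. This is at most $1/2$ when $\delta$ is a small multiple of $n^{-1/(4m+4)}$.

The $\ell_1$ distance between ordered spectra is the integral of the absolute difference of their counting functions. Common eigenvalues cancel in this difference, so
\begin{equation}\label{cancel}
d(\Omega_*\oplus D,\ \Omega_*\oplus D')\ge k^{-1/2}\,d(D,D').
\end{equation}
Moreover, for small $\delta$ the nonzero eigenvalues of $\Omega_*$ are matched to themselves. The distance $d(\Omega_1,\Omega_2)$ is then $\delta$ times the distance between $D_1$ and $D_2$ padded with equally many zeros. Padding beyond $m$ zeros does not change that distance, so it is at least $(2m)^{-1/2}d(D_1,D_2)$. Le Cam's two-point inequality proves (i).

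\textit{(ii)} Choose $\Theta_0\in\T_r$ with $r$ factors, $\omega_0=0$, $\Omega_0=0$ and $\sigma_0^2=1$. For $m\ge2$, the parameters in (i) lie in $\T_r$ for large $n$.

For $m=1$, change $\Omega_{1k}=\Omega_{k1}$ to $\delta$. Given the first $r$ factors, this only changes the law of $y$ from $N(0,1)$ to $N(0,1+4\delta^2\eta_1^2)$, so the Kullback--Leibler divergence is $O(\delta^4)$. For $m=0$, changing $\Omega_{11}$ to $\delta$ gives divergence $O(\delta^2)$. In both cases $d\ge\delta$, and the two-point inequality gives the lower bounds.

For the upper bound, let $\hat\Theta$ be a measurable minimizer, over the compact set $\T_0$, of the largest discrepancy from the sample moments of order at most $2k+4$. Then $\E_\Theta\Delta(\Theta,\hat\Theta)\lesssim n^{-1/2}$ uniformly on $\T_0$. Apply \textit{Proposition 2}, which extends to $\Delta>1$ on $\T_0$ by boundedness, and Jensen's inequality.
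\end{proof}

Let $L(\Theta)$ be the likelihood ratio of the sample with respect to $\Theta_0$. Suppose that $P^n_\Theta$ is within total variation distance $\alpha$ of $P^n_{\Theta_0}$ for all $\Theta\in\mathcal K$. Then
\begin{equation}\label{evid}
P^n_{\Theta_0}\Big\{\int L\,d\Pi<\tfrac12\Pi(\mathcal K)\Big\}\le2\alpha .
\end{equation}
Indeed, the prior mixture over $\mathcal K$ is also within $\alpha$ of $P^n_{\Theta_0}$, and it gives this event at most half of its $P^n_{\Theta_0}$ probability.

\begin{proof}[Proof of Proposition 4]
We use the testing argument of \citet{GGV}. Let $\mathcal K$ be the sup-norm ball of radius $1/n$ about $\Theta_0$. Conditioning on $\eta$ shows that the Kullback--Leibler divergence per observation is $O(n^{-2})$ on $\mathcal K$. The prior density is bounded below on compact sets. By \eqref{evid}, there is $C_0=C_0(p,k)$ such that
\begin{equation}\label{poly}
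\int L\,d\Pi\ge n^{-C_0}
\end{equation}
with probability tending to one, uniformly on $\T_0$.

Let $v_\Theta$ be the maximum of one and the second moments of the coordinates of $(X,y)$. All coefficients and noise standard deviations in \eqref{model} are $O(v_\Theta^{1/2})$. So a monomial of degree $j$ in $(X,y)$ has standard deviation $O(v_\Theta^{j/2})$. Estimate each moment of order $j\le2k+4$ by the median of the means of $\lceil8(C_0+1)\log n\rceil$ blocks. By the inequalities of Chebyshev and Hoeffding, under any $\Theta$ the errors are $O(v_\Theta^{j/2}\eps_n)$ except with probability $O(n^{-C_0-1})$.

Reject $\Theta_0$ if some estimate differs from its value under $\Theta_0$ by more than $M_1\eps_n/2$. For large $M_1$, the type I error tends to zero. The type II error is $O(n^{-C_0-1})$ uniformly over $\Delta(\Theta_0,\Theta)>M_1\eps_n$. This follows from the triangle inequality if $v_\Theta\le4v_{\Theta_0}$. Otherwise, some estimated second moment exceeds $v_\Theta/2>2v_{\Theta_0}$, and the test again rejects.

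On the acceptance event, the integral of $L$ over these alternatives has expectation $O(n^{-C_0-1})$. With \eqref{poly}, this gives
\begin{equation}\label{contr}
\sup_{\Theta_0\in\T_0}\E_{\Theta_0}\Pi_n\{\Delta(\Theta_0,\Theta)>M_1\eps_n\}\to0 .
\end{equation}
The bound for $\Omega$ follows from \textit{Proposition 2}. The bound for $\beta_X$ and $\Omega_X$ follows from \eqref{agree} and $\Sigma_0\succeq I/B$.
\end{proof}

\begin{proof}[Proof of Proposition 5]
The truth lies in $\T_r$ for some $B$, so the upper bound follows from \eqref{contr} and \textit{Proposition 2}. For the lower bound, write $\eps=\eps_n$ and $\theta=6\tau$. We may assume $\tau<1/48$.

\textit{Step 1: coordinates.} By \eqref{contr} and the rank argument in the proof of \textit{Proposition 2}, the posterior concentrates on a finite union of sets $\mathcal A_{\mathcal I}$, where $|\mathcal I|=p-2k$. On $\mathcal A_{\mathcal I}$ we have $\Delta(\Theta_0,\Theta)\lesssim\eps$, and $|\psi_j-\psi_{0j}|\lesssim\eps$ for $j\in\mathcal I$. Fix $\mathcal I$ and a subset $J\subset\mathcal I$ of size $r$.

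Let $E$ be the orthonormalization of $\Lambda_J^T\Lambda_{*J}^{-T}$ used in that proof, and complete it to an orthogonal matrix $(E,F)$. Both $E$ and $F$ can be taken to be measurable functions of $\Lambda_J$ alone. If $r=0$, take $F=I$. Writing $\lambda_j$ for the rows of $\Lambda$, put
\[
\ell_0=F^T\omega,\quad \ell_j=F^T\lambda_j,\quad A=E^T\Omega E,\quad\Gamma=F^T\Omega E,\quad D=F^T\Omega F .
\]
On $\mathcal A_{\mathcal I}$, \eqref{agree} and \eqref{blocks} give
\begin{gather}
E^T\lambda_j=\lambda_{*j}+O(\eps),\qquad E^T\omega=\omega_*+O(\eps),\qquad \psi_j=\Sigma_{0,jj}-\|\lambda_j\|^2+O(\eps),\label{f1}\\
\ell_j^T\ell_l=O(\eps)\quad\text{if } j\ne l \text{ or } j=l\in\mathcal I,\label{f2}\\
A=\Omega_*+O(\eps),\qquad\Gamma=O(\eps^{1/2}),\qquad \tr D=O(\eps),\qquad c_3(D,\ell_0)=O(\eps).\label{f3}
\end{gather}

\textit{Step 2: the redundant loadings are small.} For $0\le l\le p$, let $\mathcal B_l$ be the part of $\mathcal A_{\mathcal I}$ where $\|\ell_l\|>n^{-3/16}$. We show that $\Pi_n(\mathcal B_l)\to0$ by comparing prior masses, as in \citet{Castillo}. By \eqref{f2}, we may assume $l\notin\mathcal I$.

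Condition on $\Lambda_J$ and on $\lambda_l$, or on $\omega$ if $l=0$. This fixes $E$, $F$ and the unit vector $e=F\ell_l/\|\ell_l\|$. The $p-2k-r$ pairs $(\lambda_j,\psi_j)$ with $j\in\mathcal I\setminus J$ remain independent under the prior. By \eqref{f1} and \eqref{f2}, on $\mathcal B_l$ each of them satisfies
\[
E^T\lambda_j=\lambda_{*j}+O(\eps),\qquad e^T\lambda_j=O(\eps n^{3/16}),\qquad \lambda_j=E\lambda_{*j}+O(\eps^{1/2}).
\]
By the Cauchy--Binet formula, $(E,e)$ has an $(r+1)\times(r+1)$ minor bounded away from zero. Expanding it along the last column, we can write its row set as $H\cup\{h_*\}$, where the minor of $E$ on $H$ is also bounded away from zero. Consequently:
\begin{itemize}
\item each of the $m-1$ coordinates of $\lambda_j$ outside $H\cup\{h_*\}$ lies in an interval of length $O(\eps^{1/2})$;
\item given these, coordinate $h_*$ lies in an interval of length $O(\eps n^{3/16})$;
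\item given all of these, each coordinate $h\in H$ lies in an interval of length $O(\eps)$, within $o(1)$ of $(E\lambda_{*j})_h$;
\item given $\lambda_j$, the variance $\psi_j$ lies in an interval of length $O(\eps)$.
\end{itemize}
The rows of $E$ indexed by $H$ have norms bounded below, and any $r$ rows of $\Lambda_*$ are independent. So for each $h\in H$, the number $|(E\lambda_{*j})_h|$ is bounded below for all but $r-1$ indices $j$. Apart from at most $r^2$ exceptions, the intervals of the third kind thus have prior mass $O(\eps)$, as do those of the fourth kind. For the first two kinds we use \eqref{DL} and unimodality. With $\kappa=(r+1)/2+\bar am/4$, we obtain
\[
\Pi(\mathcal B_l)\le n^{-(p-2k-r)(\kappa+\bar a/16)+r^2/2+o(1)}.
\]

Let $t_n=n^{-1/2}/\log n$. Let $\mathcal K$ be the set where the entries of the last $m$ columns of $\Lambda$ are at most $t_n^{1/2}$ in absolute value, and all other parameters are within $t_n$ of their true values. Then
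\[
\Pi(\mathcal K)\ge n^{-p\kappa-(k+1)(k+2)/4-o(1)}.
\]
For $\Theta\in\mathcal K$, first replace $(\omega,\Omega,\sigma^2)$ by the truth, and then replace $(\Lambda,\Psi)$. Each replacement has Kullback--Leibler divergence $O(t_n^2)$ per observation. For the first, condition on $\eta$. For the second, condition on the first $r$ factors and compare the Gaussian laws of $X$. So \eqref{evid} applies with $\alpha\to0$.

Since $r\le k-2$ and $\kappa\le k/2$,
\[
(2k+r)\Big(\kappa+\frac{\bar a}{16}\Big)+\frac{r^2}2+\frac{(k+1)(k+2)}4\le\frac94k^2-\frac{33}{16}k+\frac{19}8<\frac94k^2\le\frac{p\bar a}{16}.
\]
Thus $\Pi(\mathcal B_l)/\Pi(\mathcal K)\to0$. As $\E_{\Theta_0}\int_{\mathcal B_l}L\,d\Pi=\Pi(\mathcal B_l)$, Markov's inequality and \eqref{evid} give $\Pi_n(\mathcal B_l)\to0$.

\textit{Step 3: small matrices $D$ occupy little volume.} Put $t=n^{-1/8-6\tau}$ and $T=n^{-1/8-\tau}$. It remains to show that $\Pi_n(\mathcal S)\to0$, where
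\[
\mathcal S=\{\Theta\in\mathcal A_{\mathcal I}:\ \max_l\|\ell_l\|\le n^{-3/16},\ d(\Omega,\Omega_0)\le t\}.
\]
By \eqref{f3} and \eqref{cancel}, on $\mathcal S$ the matrix $D$ lies in
\[
\mathcal D=\{D:\ \|D\|_F\le Ct,\ |\tr D|\le C\eps,\ |\tr D^3|\le C\eps\}.
\]
For $D\in\mathcal D$, let $\mathcal N(D)$ be the set of symmetric $D'$ with
\[
\|D'\|_F\le T,\qquad|\tr D'-\tr D|\le T^4,\qquad|\tr D'^3-\tr D^3|\le T^4 .
\]
We claim that
\begin{equation}\label{ratio}
w_n=\frac{\vol\mathcal D}{\inf_{D\in\mathcal D}\vol\mathcal N(D)}\longrightarrow0 .
\end{equation}

If $m=2$, then $\tr D^3=\tr D\,\{3\tr D^2-(\tr D)^2\}/2$. Both cubic traces are $O(\eps T^2)=o(T^4)$, so the last constraint is automatic. Hence $w_n\lesssim\eps t^2/T^6=n^{-6\tau+o(1)}$.

If $m\ge3$, put $\nu=m(m+1)/2\ge6$. Under Lebesgue measure on symmetric matrices, the ordered eigenvalues have density proportional to $\prod_{h<l}|\gamma_h-\gamma_l|$. Up to a constant, this is also the Jacobian of their first $m$ power sums. Therefore $D\mapsto(\tr D,\dots,\tr D^m)$ carries Lebesgue measure to a multiple of Lebesgue measure on its image. In particular, $\vol\mathcal D\lesssim\eps^2t^{\nu-4}$.

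The power sums are a local diffeomorphism at any spectrum that is simple and symmetric about zero. By scaling, the image of the ball of radius $T$ contains a box with sides $cT^j$, $j=1,\dots,m$, whose center has first and third coordinates zero. Since $\eps=o(T^3)$, we get $\vol\mathcal N(D)\gtrsim T^8T^{\nu-4}$. Hence $w_n\lesssim(\eps/T^4)^2(t/T)^2=n^{-2\tau+o(1)}$, which proves \eqref{ratio}.

\textit{Step 4: the likelihood does not favor them.} Let $v=\sigma^2+2\tr D^2$ and $\vartheta=(\Lambda,\Psi,\omega,A,\Gamma,v)$. For each $\Lambda$, the change from $\Theta$ to $(\vartheta,D)$ is a rotation followed by a shear, so it preserves Lebesgue measure. Take $\Theta=(\vartheta,D)\in\mathcal S$ and $\Theta'=(\vartheta,D')$ with $\|D'\|_F\le T$. By \eqref{f1}, \eqref{f3} and the formula for $\Var(y)$, the noise variances of both are within $o(1)$ of the true ones. Only $\Omega$ and $\sigma^2$ differ, so the prior densities at $\Theta$ and $\Theta'$ are within a constant factor.

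Now let $D'\in\mathcal N(D)$. Condition on $\zeta=E^T\eta$, and write $\xi=F^T\eta$. Under $\Theta$, the vector $(X,y)$ is distributed as $Z+U$. Here $Z$ is Gaussian with covariance $\Psi\oplus(v-2T^2)$ and a mean not involving $D$, and
\[
U=\Big(\Lambda F\xi,\ \ (\ell_0+2\Gamma\zeta)^T\xi+\xi^TD\xi+(2T^2-2\tr D^2)^{1/2}\xi_0\Big),
\]
with $\xi_0$ an independent standard normal. Under $\Theta'$ the same holds with $U'$, defined using $D'$.

Every fixed $L^q$ norm of $U$ and $U'$ is $O\{T(1+\|\zeta\|)\}$. Their means differ by at most $T^4$, and their covariances are equal. The third cumulants of $U$ are made of $8\tr D^3$ and of multiples of $u^TD\tilde u$, with $u,\tilde u$ among $\ell_1,\dots,\ell_p$ and $\ell_0+2\Gamma\zeta$. The latter terms are $O\{n^{-3/8}T(1+\|\zeta\|)^2\}$, and likewise for $U'$. So the moments of order at most three differ by $O\{n^{-1/2-\tau}(1+\|\zeta\|)^2\}$.

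Apply \textit{Lemma 1(ii)} with $N=4$, and integrate over $\zeta$ using the convexity of $\rho_q^q$. For each fixed $q$, we get $\rho_q(P_\Theta,P_{\Theta'})\lesssim n^{-1/2-\tau}$, uniformly in $\Theta$ and $\Theta'$. The event $\mathcal E=\{L(\Theta')<L(\Theta)/2\}$ satisfies $P^n_{\Theta'}(\mathcal E)\le P^n_\Theta(\mathcal E)/2$. By \textit{Lemma 1(i)},
\[
\E_{\Theta_0}\{L(\Theta)1_{\mathcal E}\}=P^n_\Theta(\mathcal E)\lesssim n^{-q\tau}.
\]

Finally, $L(\Theta)\le2L(\Theta')+L(\Theta)1_{\mathcal E}$. Average this inequality over $D'$ uniform on $\mathcal N(D)$, and integrate over $\mathcal S$ against the prior. In the first term, use the comparison of prior densities and integrate out $D\in\mathcal D$. We obtain
\[
\int_{\mathcal S}L\,d\Pi\le Cw_n\int L\,d\Pi+R_n,\qquad R_n\ge0,\quad \E_{\Theta_0}R_n\lesssim n^{-q\tau}.
\]
Choose $q\ge2$ with $q\tau>C_0$, and divide by $\int L\,d\Pi$. By \eqref{poly} and \eqref{ratio}, $\Pi_n(\mathcal S)\to0$ in probability.
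\end{proof}

\end{document}
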